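# Provable Knowledge Transfer across Scales: The Sample Complexity of Exploring for an Arbitrary Class of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many episodes a reinforcement learning (RL) agent needs before it can act near-optimally on every task in a given class. The tasks share unknown transition dynamics and differ in their rewards. For online exploration, sharp answers were known for finite lists of rewards and for the class of all rewards. We determine the minimax answer, up to logarithmic factors, for every nondegenerate class $\mathcal F$. With $S$ states, $A$ actions, horizon $H$ and accuracy $\varepsilon\le1$, it is
$$\frac{SAH^3}{\varepsilon^2}\Big(1+\sup_{\beta\gtrsim\varepsilon/H}\beta^2\min\{S,\mathrm{fat}_\beta(\mathcal F)\}\Big),$$
where $\mathrm{fat}_\beta$ is the fat-shattering dimension. For stationary dynamics and $\varepsilon\le H^{-2}$, the factor $H^3$ becomes $H^2$. This closes the horizon gap left open by Wu, Braverman and Yang (2021). For linear tasks with weights in an $\ell_p$ ball, the theory reveals a transition at $p=2$. Up to that point, all tasks together cost about as much as one. Beyond it, the cost in high dimension grows as $\varepsilon^{-p}$.

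## 1 Introduction

Interaction with the environment is usually the main expense in RL. One environment often hosts many tasks, such as different goals for a robot or different trade-offs between speed and safety. It is then desirable to explore once and reuse the data for whichever task is requested, even if the request is made after the data have been inspected.

The successor feature framework (Barreto et al., 2017) models such tasks by rewards $\phi^\top w$, with a shared feature map $\phi$ and task-specific weights $w$. In their analysis of SF-DQN, Zhang et al. (2024) use the distance between tasks in two ways. First, a policy that is optimal for one task loses an amount proportional to this distance on another (their Lemma 9, which sharpens a bound of Barreto et al.). Second, this fact feeds back into learning: a nearby source task shrinks an error term in the learning of the target task (their Theorem 2). Our chaining argument uses a bound of the first kind along a whole sequence of source tasks, to answer a question that they do not consider.

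**Focus of this paper.** Learning one task takes $\widetilde\Theta(SAH^3/\varepsilon^2)$ episodes, and preparing for all rewards takes $S$ times more. Jin et al. (2020) asked whether structure in the rewards reduces this overhead. Wu et al. (2021) gave a partial answer for $d$-dimensional linear tasks and left the dependence on $H$ open. Our objective is to find the overhead of every task class, linear or not, without a simulator.

**Contributions.**

**(C1) A characterization of the cost of every task class.** We prove upper and lower bounds that match up to logarithms and a constant factor in the smallest scale. The lower bound holds for each class separately.

**(C2) The optimal horizon dependence under stationary dynamics.** We save the factor $H$ asked for by Wu et al. (2021), on an accuracy range that does not depend on $S$, $A$ or the class.

**(C3) Explicit rates for linear and Lipschitz tasks.** These include regimes in which the cost of tabular exploration is not quadratic in $1/\varepsilon$.

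### 1.1 Related Works

**Finite lists and all rewards.** For all rewards, Ménard et al. (2021) and Ridel and Cohen (2026) establish the rate $\widetilde\Theta(S^2AH^3/\varepsilon^2)$. Finite lists were studied by Zhang, Ma and Singla (2020), Li et al. (2024), and Ridel and Cohen (2026). Chen and Zhang (2026) show that $N$ known rewards have overhead $\min\{S,\log N\}$, with an upper bound valid for all $\varepsilon\le H$. Applying this to one cover of an infinite class pays the full entropy at resolution $\varepsilon/H$. That can exceed the true overhead by a factor of order $H^2/\varepsilon^2$.

**Linear tasks.** For stationary dynamics and small $\varepsilon$, Wu et al. (2021) prove the upper bound $\widetilde O(\min\{d,S\}SAH^3/\varepsilon^2)$. The work closest to ours is Wang (2026). It treats simplex weights in discounted MDPs with a simulator and finds the overhead $\min\{S,\log d\}$. Its proof rounds the reward to a cover, chains optimal-value increments across scales, and shows that their variances shrink with the scale. Our upper bound uses the same three steps, and we do not claim them as new. Section 4.4 describes what is added.

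**Scale-sensitive learning theory.** Chaining goes back to Dudley (1967). Alon et al. (1997) show that the fat-shattering dimension governs uniform convergence. We use their covering bound and adapt their counting argument.

## 2 Preliminaries

**Markov decision process (MDP).** There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. Let $\mathcal X$ be the set of triples $x=(h,s,a)$. The unknown kernel $P$ gives a next-state distribution $P_x$.

In the *inhomogeneous* model, each triple is a separate *row* of $P$. In the *stationary* model, $P_x$ does not depend on $h$, and the rows are the pairs $(s,a)$. We write $M$ for the number of rows, so $M=SAH$ or $M=SA$.

For a reward $r:\mathcal X\to\mathbb R$, let $W_r(\pi)=\mathbb E^\pi\sum_{h\le H}r(x_h)$. Let $V^r$ be the optimal value function, with $V^r_{H+1}=0$. Unmarked norms are supremum norms.

**Transfer between tasks.** For every kernel and policy,
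$$|W_r(\pi)-W_{r'}(\pi)|\le H\|r-r'\|,\qquad \|V^r-V^{r'}\|\le H\|r-r'\|.\tag{1}$$

**Task class.** Let $\mathcal F$ be a set of functions from a feature space $\mathcal Z$ to $[-1,1]$. Given a known feature map $\phi:\mathcal X\to\mathcal Z$, task $f$ has reward $r_f=f\circ\phi$. The successor feature model is the case $f(z)=w^\top z$.

The dimension $\mathrm{fat}_\beta(\mathcal F)$ is the largest $k$ with the following property. There are points $z_1,\dots,z_k$ and numbers $c_1,\dots,c_k$ such that, for each $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies $\sigma_i(f(z_i)-c_i)\ge\beta$ for all $i$. Define
$$D(\alpha)=1+\sup_{\alpha\le\beta\le1}\beta^2\min\{S,\mathrm{fat}_\beta(\mathcal F)\}.\tag{2}$$

## 3 Problem Formulation and Algorithm

**Problem formulation.** The agent runs a fixed number of episodes and then specifies a policy $\pi_f$ for each $f\in\mathcal F$. It *succeeds* if
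$$V^{r_f}_1(s_1)-W_{r_f}(\pi_f)\le\varepsilon\quad\text{for all }f\in\mathcal F.$$
Let $K^\star(\varepsilon)$ be the least number of episodes such that, for every $\phi$, some agent succeeds with probability at least $0.9$ under every kernel.

**Source tasks.** Put $\alpha_j=2^{-j}$ and $J=\lceil\log_2(4H/\varepsilon)\rceil$, so that $\varepsilon/8<H\alpha_J\le\varepsilon/4$. Let $\mathcal C_0=\{0\}$. For $1\le j\le J$, let $\mathcal C_j\subset[-1,1]^{\mathcal X}$ be a smallest $\alpha_j$-cover of $\{r_f:f\in\mathcal F\}$. These sets do not depend on the data. The algorithm uses only $\mathcal C_J$.

### 3.1 Explore, Replay and Transfer

For a budget $K$ and a failure probability $\delta$, set
$$\iota=2\ln\frac{8SAHK}{\varepsilon\delta},\qquad\lambda=\frac{20\,\iota\,SAH^2}{M}.$$
The visits to each triple are grouped into consecutive *stages* of lengths $m_1=H$ and $m_{t+1}=\lfloor(1+1/H)m_t\rfloor$. This schedule is from Zhang, Zhou and Ji (2020). Inverse-count bonuses appear in Ménard et al. (2021), and replay appears in Chen and Zhang (2026).

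**Algorithm 1.**

1. *Explore.* Let $N(x)$ count the visits to the row of $x$, and initialize $Y(x)=1$. Repeat for $K$ episodes:
   - Set $b(x)=\min\{1,\lambda/N(x)\}$, $Q(x)=\min\{1,b(x)+Y(x)\}$, $U_h(s)=\max_aQ(h,s,a)$ and $U_{H+1}=0$.
   - Run a policy that is greedy for $Q$. After a transition from $x=(h,s,a)$ to $s'$, record $U_{h+1}(s')$ at $x$.
   - After the episode, update the counts. If a stage of $x$ has just ended, with length $m$ and mean record $\bar y$, set $Y(x)\leftarrow\min\{Y(x),\bar y+10\iota/m\}$.
2. *Replay.* Freeze $N$ and run the same $K$ policies again. For each row with $N\ge\lambda$, let $\widehat P$ be the empirical law of its first $n=\lceil N/8\rceil$ replay samples. For other rows, or if samples are missing, use the point mass at $s_1$.
3. *Transfer.* Given $f$, select $r_J\in\mathcal C_J$ with $\|r_J-r_f\|\le\alpha_J$. Return the policy obtained by backward induction for $(\widehat P,r_J)$.

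## 4 Theoretical Results

### 4.1 Summary of Major Theoretical Findings

| Notation | Meaning |
|---|---|
| $M$ | Number of unknown rows: $SAH$, or $SA$ if stationary |
| $D(\alpha)$ | Overhead of the class down to scale $\alpha$, defined in (2) |
| $\widetilde O,\widetilde\Theta$ | Orders up to powers of $\ln(SAH/\varepsilon)$ |

**(T1) One quantity determines the cost.** The minimax number of episodes is $MH^2/\varepsilon^2$ times $D$ at a scale of order $\varepsilon/H$.

**(T2) Similar tasks are discounted quadratically.** If the tasks vary independently in $k\le S$ directions, each by an amount $\beta$, the resulting overhead is $\beta^2k$.

**(T3) The norm on the weights decides whether dimension matters.** Euclidean weights carry no cost in $d$. Weights in a cube cost $\min\{d,S\}$.

### 4.2 Assumptions

**Assumption 1.** In the inhomogeneous model, $0<\varepsilon\le1$. In the stationary model, $0<\varepsilon\le H^{-2}$.

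A stationary MDP is also an inhomogeneous one. The inhomogeneous upper bound therefore still applies to it when $H^{-2}<\varepsilon\le1$.

**Assumption 2.** We have $A\ge2$, $S\ge C_0$ and $H\ge C_0\ln S$, for a large absolute constant $C_0$. Moreover, $f_0(z_+)-f_0(z_-)\ge1$ for some $f_0\in\mathcal F$ and $z_\pm\in\mathcal Z$.

Assumption 2 is needed only for the lower bound. Its last condition fixes the reward scale and excludes classes of constant functions.

### 4.3 Main Theoretical Findings

#### 4.3.1 Sample complexity of Algorithm 1

Theorem 1 gives one event on which every task is solved. It therefore covers tasks chosen after seeing the data.

**Theorem 1 (Upper bound for every class).** *Under Assumption 1, there is an absolute constant $C$ such that Algorithm 1, which uses $2K$ episodes, succeeds with probability at least $1-\delta$ whenever*
$$K\ge C\,\iota^6\,\frac{MH^2}{\varepsilon^2}\,D\Big(\frac{\varepsilon}{32H}\Big).\tag{3}$$

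**Remark 1 (Knowledge of the class).** Data collection depends on $\mathcal F$ only through $K$. All steps run in polynomial time, except possibly the selection of $r_J$, whose cost depends on the class.

#### 4.3.2 A matching lower bound

Theorem 2 shows that variation at any one scale forces the corresponding cost in almost every row. It allows adaptive exploration and randomized, history-dependent output policies.

**Theorem 2 (Lower bound for every class).** *Under Assumption 2, for $0<\varepsilon\le1$ and an absolute constant $c>0$, both models satisfy*
$$K^\star(\varepsilon)\ge\frac{c}{\ln^3(SAH/\varepsilon)}\cdot\frac{MH^2}{\varepsilon^2}\,D\Big(\frac{72\varepsilon}{H}\Big).$$

#### 4.3.3 Rates for linear and Lipschitz tasks

Theorem 3 evaluates these bounds. By *$\ell_p$ tasks* we mean $f(z)=w^\top z$ on $\mathbb R^d$, with $\|w\|_p\le1$, $\|z\|_q\le1$ and $1/p+1/q=1$.

**Theorem 3 (Explicit rates).** *Under Assumptions 1 and 2, $K^\star(\varepsilon)=\widetilde\Theta(D^\star MH^2/\varepsilon^2)$, with $D^\star$ as follows. Constants may depend on $p$ or $k$.*

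| Class | $D^\star$ |
|---|---|
| $\ell_p$ tasks, $1\le p<2$ | between $1$ and $O(\ln 2d)$ |
| $\ell_p$ tasks, $2\le p<\infty$ | $\min\{d,S,(H/\varepsilon)^p\}^{1-2/p}$ |
| $\ell_\infty$ tasks | $\min\{d,S\}$ |
| $1$-Lipschitz tasks on $[0,1]^k$, $k\ge2$ | $\min\{S,(H/\varepsilon)^k\}^{1-2/k}$ |

**Remark 2 (The horizon gap).** Every $d$-dimensional linear class has $\mathrm{fat}_\beta\le d$. For stationary dynamics, Theorem 1 thus gives $\widetilde O(\min\{d,S\}SAH^2/\varepsilon^2)$, the bound that Wu et al. (2021) asked for.

They also state a lower bound of this order for simplex weights. Wang (2026) observed that a lemma in its proof fails under that normalization. Theorem 3 shows that the stated bound cannot hold there, and that it is the correct order for weights in a cube.

**Remark 3 (Rates that are not quadratic).** If $2<p<\infty$ and $d,S\ge(H/\varepsilon)^p$, then $K^\star(\varepsilon)=\widetilde\Theta(M(H/\varepsilon)^p)$. In contrast, all Lipschitz rewards of a planar feature together cost no more than a single task, up to logarithms.

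### 4.4 Technical Challenges, and Comparison with Existing Works

**Beyond simulators: challenges in exploration.** A simulator supplies equally many samples for each row. Online, some rows are barely reachable, so value estimates are not uniformly accurate. We measure every error along a true trajectory that is stopped once it has accumulated too much uncertainty.

**Beyond discounting: challenges in sharing data across steps.** In the stationary model, an empirical value function depends on the row to which it is applied. The device of Agarwal et al. (2020), also used by Wang (2026), removes this dependence by guessing one scalar. With a finite horizon, $H$ scalars must be guessed, which loses exactly the factor we want to save.

We therefore use true value functions at coarse scales and empirical ones below scale $H^{-1/2}$, where the extra entropy is affordable. A single *bridge* joins the two halves.

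**Beyond designed rewards: challenges in the lower bound.** The lower bounds of Jin et al. (2020) and Wang (2026) design rewards that steer the agent toward chosen rows. An arbitrary class need not contain such rewards. We instead apply concentration of measure to the partition of tasks induced by the agent's own answers.

## 5 Conclusions

This paper determines, up to logarithms, the cost of exploring for an arbitrary nondegenerate class of tasks with shared dynamics. The characterization is worst-case over feature maps. It remains open to treat each feature map separately, to extend the accuracy ranges in Assumption 1, and to find the exact logarithmic factors.

# Appendix

Appendix A collects notation and known results. Appendices B, C and D prove Theorems 1, 2 and 3. Appendices E and F prove the lemmas stated in Appendices B and C.

## A Notations and Preliminary Results

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a function $V$ of step and state with $V_{H+1}=0$, and for $x=(h,s,a)$, write
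$$PV(x)=\mathbb E_{s'\sim P_x}V_{h+1}(s'),\qquad \mathrm{Var}\,V=P(V^2)-(PV)^2,\qquad\partial V(x)=V_h(s)-PV(x).$$
Let $\widehat V^r$ be the optimal value function for $(\widehat P,r)$.

We generate the replay by giving each row an infinite i.i.d. list of next states, independent of the other lists and of the first phase. In the analysis, $\widehat P$ uses the first $n$ entries of the list for each row with $N\ge\lambda$. This agrees with the algorithm whenever no samples are missing.

**Lemma 1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *For $\alpha\le1$, the restriction of $\mathcal F$ to any $m$ points has a supremum-norm $\alpha$-cover of log-cardinality $\lesssim(1+\mathrm{fat}_{\alpha/4}(\mathcal F))\ln^2(2m/\alpha)$.*

**Lemma 2** (Bernstein's inequality). *If $V_{h+1}$ is independent of the $n$ samples used at $x=(h,s,a)$, then with probability at least $1-2e^{-L}$,*
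$$|(\widehat P-P)V(x)|\lesssim\sqrt{L\,\mathrm{Var}\,V(x)/n}+\|V\|L/n.$$

**Lemma 3** (Concentration on the cube; McDiarmid, 1989). *If $B\subset\{\pm1\}^m$ has uniform measure at least $1/2$, then the points at Hamming distance at least $t$ from $B$ have measure at most $2e^{-t^2/m}$.*

## B Proof of Theorem 1

Fix the data, and compute $b$ from the frozen counts. Run a deterministic Markov policy $\pi$ on a fresh trajectory under the true kernel. Let $\tau$ be the first $h$ with $\sum_{t\le h}b(x_t)\ge1$, or $H+1$ if there is none. Define
$$\langle v\rangle_\pi=\mathbb E^\pi\sum_{h<\tau}v(x_h),\qquad u=\max_\pi\mathbb P^\pi(\tau\le H),\qquad\rho=\max_\pi\langle1/n\rangle_\pi.$$
Every row used before $\tau$ has $N>\lambda$, so $n$ is defined there. The event $\{h<\tau\}$ is determined by $x_1,\dots,x_h$. Telescoping therefore gives
$$\langle\partial V\rangle_\pi=V_1(s_1)-\mathbb E^\pi V_\tau(s_\tau),\qquad|\mathbb E^\pi V_\tau(s_\tau)|\le u\|V\|.\tag{4}$$
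Since $\mathrm{Var}\,V(x)=V_h(s)^2-(PV(x))^2-\partial(V^2)(x)$, applying (4) to $V^2$ yields
$$\langle\mathrm{Var}\,V\rangle_\pi\le2\|V\|\,\langle|\partial V|\rangle_\pi+\|V\|^2.\tag{5}$$

**Lemma 4 (Coverage).** *With probability at least $1-\delta/2$, no replay samples are missing, $u\lesssim SAH^2\iota^2/K$, and $\rho\lesssim M\iota/K$.*

Put $\Lambda=\iota^3D(\varepsilon/(32H))$ and $L_j=\Lambda/\alpha_j^2$. Let $j_0=0$ in the inhomogeneous model and $j_0=\lceil\frac12\log_2H\rceil$ in the stationary model. For $1\le j\le J$, $r\in\mathcal C_j$ and $r'\in\mathcal C_{j-1}$, the *level-$j$ functions* are:

- $V^r-V^{r'}$, if $j\le j_0$;
- $\widehat V^r-\widehat V^{r'}$, if $j>j_0$;
- additionally $\widehat V^r$ and $\widehat V^r-V^r$, if $j=j_0$.

**Lemma 5 (Concentration at each level).** *With probability at least $1-\delta/2$, for every $j$, every level-$j$ function $\Delta$ and every $x$ with $N(x)\ge\lambda$,*
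$$|(\widehat P-P)\Delta(x)|\lesssim\sqrt{\frac{L_j\,\mathrm{Var}\,\Delta(x)}{n(x)}}+\frac{(\|\Delta\|+\varepsilon)L_j}{n(x)}.\tag{6}$$

Work on the events of these two lemmas. Let $\theta=c_1/\iota$, where $c_1$ is a small absolute constant chosen below. Assumption 1 gives $MH^2/\varepsilon^2\ge SAH^3/\varepsilon$. Hence (3), with $C$ large, implies
$$H^2\Lambda\rho\le\theta^2\varepsilon^2,\qquad Hu\le\varepsilon/16.\tag{7}$$

**Lemma 6 (The bridge).** *Suppose (6) and (7) hold. For $r\in\mathcal C_{j_0}$, the function $\Delta=\widehat V^r-V^r$ satisfies, for every $\pi$,*
$$|\langle\partial\Delta\rangle_\pi|\lesssim1,\qquad\langle|(\widehat P-P)\Delta|\rangle_\pi\lesssim\theta\varepsilon.$$

**Proof of Theorem 1.** Fix $f$ and $\pi$, and drop the subscript $\pi$. Let $r_J$ be the source task selected by the algorithm. For $j<J$, choose $r_j\in\mathcal C_j$ within $\alpha_j$ of $r_f$. Consider the chain
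$$0=V^{r_0},\ \dots,\ V^{r_{j_0}},\ \widehat V^{r_{j_0}},\ \dots,\ \widehat V^{r_J}=:\widehat V.$$
Its consecutive differences are the bridge and one function $\Delta_j$ for each level $1\le j\le J$. By (1), $\|\Delta_j\|\le3H\alpha_j$.

Let $\mathcal E$ be the sum of $\langle|(\widehat P-P)\Delta|\rangle$ over these $J+1$ differences. A member $V$ of the chain with reward $r_j$ satisfies
$$\partial V=r_j+\Gamma_V+\zeta_V,\qquad\Gamma_V\ge0,\qquad\langle|\zeta_V|\rangle\le\mathcal E.\tag{8}$$
Here $\Gamma_V$ is the state value minus the action value, in the model that defines $V$. The term $\zeta_V$ is $0$ for a true member and $(\widehat P-P)V$ for an empirical one. The last inequality holds because $V$ is a partial sum of the differences. Put $G=\langle\Gamma_{\widehat V}\rangle$.

*Step 1: A policy that is good for the target is good for its source tasks.* The function $V-\widehat V$ is a function of norm $O(H\alpha_j)$, minus the bridge if $V$ is a true member. In the latter case $j\le j_0$, so $H\alpha_j\ge1/2$. By (4) and Lemma 6, $|\langle\partial(V-\widehat V)\rangle|\lesssim H\alpha_j$. Subtracting the two instances of (8) gives
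$$\langle\Gamma_V\rangle\lesssim H\alpha_j+G+\mathcal E.$$

*Step 2: The error of each increment.* Apply (8) and Step 1 to the two ends of $\Delta_j$. Since the gaps are nonnegative, $\langle|\partial\Delta_j|\rangle\lesssim H\alpha_j+G+\mathcal E$. Then (5) gives
$$\langle\mathrm{Var}\,\Delta_j\rangle\lesssim H\alpha_j(H\alpha_j+G+\mathcal E).$$
By (7), $L_j\rho\le(\theta\varepsilon)^2/(H\alpha_j)^2$. Using (6), Cauchy–Schwarz and $H\alpha_j\ge\varepsilon/8$, we obtain
$$\langle|(\widehat P-P)\Delta_j|\rangle\lesssim\theta\varepsilon\sqrt{1+\frac{G+\mathcal E}{H\alpha_j}}+\frac{\theta^2\varepsilon^2}{H\alpha_j}\lesssim\theta(\varepsilon+G+\mathcal E).$$
Sum over $j$ and add the bridge. Since $J+1\lesssim\iota$, a small enough $c_1$ gives $\mathcal E\le(\varepsilon+G+\mathcal E)/9$. That is, $\mathcal E\le(\varepsilon+G)/8$.

*Step 3: Comparison of policies.* We have $|W_{r_J}(\pi)-\langle r_J\rangle|\le Hu$. Together with (4), (7) and (8), this gives
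$$|\widehat V_1(s_1)-W_{r_J}(\pi)-G|\le\mathcal E+2Hu\le G/8+\varepsilon/4.$$
Since $G\ge0$, every $\pi$ has $W_{r_J}(\pi)\le\widehat V_1(s_1)+\varepsilon/4$. The returned policy has $G=0$, so its value is at least $\widehat V_1(s_1)-\varepsilon/4$. It is therefore $\varepsilon/2$-optimal for $r_J$. By (1), its loss on $r_f$ is at most $\varepsilon/2+2H\alpha_J\le\varepsilon$. ∎

## C Proof of Theorem 2

Shattering only places function values above or below thresholds. The next lemma extracts functions whose values are nearly fixed on each side.

**Lemma 7 (A cube of tasks).** *Suppose $\mathrm{fat}_\beta(\mathcal F)\ge k\ge1$ and $\beta\le1$. Put $T=4k(103/\beta)^2$. There is an integer $m$ with $\lfloor k/\log_2T\rfloor/\log_2T\le m\le k$, together with points $z_i$, numbers $|c_i|\le2$ and $y_i\ge\beta/2$ for $i\le m$, and tasks $f_\xi$ for $\xi\in\{\pm1\}^m$, such that*
$$|f_\xi(z_i)-c_i-\xi_iy_i|\le\beta/100\quad\text{for all }\xi,i.$$

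**Proof of Theorem 2.**

*Step 1: The environment.* We use the tree and waiting state of Domingues et al. (2021). The agent moves deterministically down a complete binary tree with between $S/16$ and $S/8$ leaves. At internal nodes, surplus actions duplicate one of the two moves. An action at a leaf leads at random to one of at most $S/2+1$ absorbing terminal states.

In the stationary model, the agent starts at the root, and an *arm* is a pair (leaf, action). In the inhomogeneous model, it starts in a waiting state that it must leave by step $\lfloor H/4\rfloor$. An arm then also specifies the departure time. In both models there are $R$ arms with $M\lesssim R\le M$. They are distinct rows, and each episode uses exactly one.

By Assumption 2, the last $H'=\lceil H/2\rceil$ steps are spent in a terminal state. Give the feature $z_+$ to all triples except those at terminal states during these steps. The loss of a policy is then $H'$ times the expected shortfall of its arm in mean terminal reward. Consequently:

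$(\ast)$ If one arm leads all others by at least $3\varepsilon/H'$, every $\varepsilon$-optimal policy uses it with probability at least $2/3$.

Say that a policy *selects* an arm if it uses that arm with probability greater than $1/2$. This notion does not depend on the unknown rows.

*Step 2: One task.* Use two terminal states with features $z_\pm$. In the null model, every arm is a fair coin. In alternative $a$, arm $a$ reaches $z_+$ with probability $1/2+3\varepsilon/H'$.

Under the null, Markov's inequality gives an arm $a$ with two properties. Its expected number of uses is at most $3K/R$, where $K$ is the number of episodes. Also, $\pi_{f_0}$ selects it with probability at most $3/R\le1/2$. Under alternative $a$, the latter probability is at least $0.9$ by $(\ast)$. Pinsker's inequality and the chain rule for relative entropy give $1\lesssim(K/R)(\varepsilon/H)^2$. Hence
$$K\gtrsim MH^2/\varepsilon^2.\tag{9}$$

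*Step 3: Many tasks.* Fix $\beta\in[72\varepsilon/H,1]$. Put $k=\min\{\mathrm{fat}_\beta(\mathcal F),\lfloor S/2\rfloor\}$ and $\ell=\ln(SAH/\varepsilon)$. It suffices to show that $K\gtrsim MH^2\beta^2k/(\varepsilon^2\ell^3)$.

This follows from (9) unless $\beta^2k\ge C_1\ell^3$, where $C_1$ is a large constant, so assume that inequality. Lemma 7 then gives $m\gtrsim k/\ell^2$, and hence $m\beta^2\gtrsim C_1\ell$. Set
$$\gamma=\beta/2,\qquad\omega_i=\gamma/y_i\in(0,1],\qquad\eta=\frac{18\varepsilon}{H'\gamma}\le1.$$

Use terminal states $0,1,\dots,m$, with features $z_1,z_1,z_2,\dots,z_m$ respectively. Draw an independent uniform vector $\sigma^a\in\{\pm1\}^m$ for each arm. Arm $a$ reaches terminal $i\ge1$ with probability $(1+\eta\omega_i\sigma_i^a)/(2m)$, and terminal $0$ otherwise.

By Hoeffding's inequality, with probability at least $0.99$, all arms $a\ne a'$ satisfy
$$\Big|\sum_i\sigma_i^a\omega_i\Big|\le\frac{m\gamma}{50},\qquad\Big|\sum_i\sigma_i^a\omega_ic_i\Big|\le\frac{m\gamma}{50},\qquad|\sigma^a\cdot\sigma^{a'}|\le\frac m{10}.\tag{10}$$
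Under $f_\xi$, the mean terminal reward of arm $a$ is a term common to all arms, plus
$$\frac\eta{2m}\sum_i\sigma^a_i\omega_i\big(f_\xi(z_i)-f_\xi(z_1)\big)=\frac{\eta\gamma}2\Big(\frac{\sigma^a\cdot\xi}m+\kappa_{a,\xi}\Big).$$
By Lemma 7 and (10), $|\kappa_{a,\xi}|\le3/50$.

Suppose $\xi$ is within Hamming distance $m/10$ of $\sigma^a$. Then $\sigma^a\cdot\xi\ge0.8m$, while $\sigma^{a'}\cdot\xi\le0.3m$ for $a'\ne a$. Arm $a$ therefore leads by at least $\eta\gamma/6=3\varepsilon/H'$.

*Step 4: The answers reveal almost every row.* Let $O$ be the transcript, including the agent's random seed. Let $B_a$ be the set of $\xi$ for which $\pi_{f_\xi}$ selects $a$. These sets are disjoint and determined by $O$. At most one has measure greater than $1/2$.

If $B_a$ has measure at most $1/2$, let $I_a$ be the set of points whose Hamming ball of radius $m/10$ lies in $B_a$. Otherwise let $I_a=\emptyset$. By Lemma 3, $I_a$ has measure at most $2e^{-m/100}$.

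If (10) holds and the agent succeeds, then Step 3 and $(\ast)$ give $\sigma^a\in I_a$ for all but at most one arm. So $p_a=\mathbb P(\sigma^a\in I_a)$ satisfies $\sum_ap_a\ge0.89(R-1)$. Data processing, applied to the event $\{\sigma^a\in I_a\}$, bounds the mutual information:
$$I(\sigma^a;O)\ge p_a(m/100-\ln2)-\ln2.$$
The vectors $\sigma^a$ are independent and $m$ is large. Thus $I(\sigma;O)\ge\sum_aI(\sigma^a;O)\gtrsim Rm$.

On the other hand, each arm has $\chi^2$-divergence at most $\eta^2/2+\eta^2/2$ from the arm with $\eta=0$. This also bounds its relative entropy, so the chain rule gives $I(\sigma;O)\le K\eta^2$. Therefore
$$K\gtrsim\frac{Rm}{\eta^2}\gtrsim\frac{MH^2\beta^2k}{\varepsilon^2\ell^2}.\qquad∎$$

## D Proof of Theorem 3

Suppose $\ell_p$ tasks shatter $z_1,\dots,z_m$ at scale $\beta$. Sum the shattering inequalities and average over $\sigma$ to obtain
$$\beta m\le\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|_q.$$

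If $p<2$, the standard type-2 inequality for $\ell_q^d$ bounds the right side by $O(\sqrt{m\ln2d})$. Hence $D\lesssim\ln2d$.

If $p\ge2$, then $q\le2$. Jensen's inequality in each coordinate gives $\mathbb E\|\sum_i\sigma_iz_i\|_q^q\le\sum_i\|z_i\|_q^q\le m$. So $\beta m^{1/p}\le1$. Also $m\le d$, since a $d$-dimensional space of functions has pseudo-dimension $d$.

Conversely, if these two conditions hold, the weights $w=\beta\sigma$ shatter $m$ coordinate vectors. Thus the supremum in (2) equals $m^{1-2/p}$ for the largest $m\le\min\{d,S\}$ with $\alpha m^{1/p}\le1$.

For Lipschitz tasks, shattered points must be $2\beta$-separated. Every $2\beta$-separated set is shattered, by extending the values $\pm\beta$ to a Lipschitz function. So $\mathrm{fat}_\beta$ has order $\beta^{-k}$, and $D(\alpha)$ has order $\min\{S,\alpha^{-k}\}^{1-2/k}$.

Substituting these values into Theorems 1 and 2 completes the proof. ∎

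## E Proof of Lemmas in Appendix B

### E.1 Proof of Lemma 4

A superscript $k$ denotes a quantity at the start of episode $k$. The quantities $b^k$, $Y^k$ and $U^k$ are nonincreasing in $k$.

*Optimism.* Let $g(y)=3y-y^2$ on $[0,1]$, so that $1\le g'\le3$ and $g(1)=2$. Its tangent at $c$ is the affine function $g_c(y)=g(y)+(y-c)^2$.

Fix a triple $x$, one of its stages, and $c\in\{0,1/K,\dots,1\}$. Let $y_i$ be the records of that stage. Let $\mathbb E_i$ condition on the history just before the corresponding transition.

The martingale differences $\mathbb E_ig_c(y_i)-g_c(y_i)$ are bounded by $3$ and have conditional variance at most $9\,\mathbb E_i(y_i-c)^2$. Apply $e^t\le1+t+t^2$ to one ninth of each difference, and then Markov's inequality. With probability at least $1-e^{-\iota}$,
$$\sum_i\big(\mathbb E_ig_c(y_i)-g_c(y_i)\big)\le\sum_i\mathbb E_i(y_i-c)^2+9\iota.$$
Take a union bound over $x$, the stage and $c$. For a completed stage of length $m\le K$, choose $c$ nearest to $\bar y$ and rearrange:
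$$\frac1m\sum_i\mathbb E_ig(y_i)\le g_c(\bar y)+\frac{9\iota}m\le g(\bar y)+\frac{10\iota}m.$$

Now $Y^k(x)$ is either $1$ or equal to $\bar y+10\iota/m$ for an earlier stage. Monotonicity of $U^k$ and $g'\ge1$ give $Pg(U^k)\le g(Y^k)$. Therefore $g(Q^k)\ge\min\{2,b^k+Pg(U^k)\}$. Backward induction and $b\le b^K$ yield
$$\max_\pi\mathbb E^\pi\min\Big\{2,\sum_hb(x_h)\Big\}\le g\big(U_1^K(s_1)\big)\le3U^K_1(s_1).\tag{11}$$

*Progress.* Let $T_h=\sum_kU_h^k(s_h^k)$. Greediness gives $U^k_h(s_h^k)\le b^k(x_h^k)+Y^k(x_h^k)$.

The first stage of a triple contributes at most $H$ to the sum of the terms $Y^k$. Stage $t+1$ contributes at most $(1+1/H)$ times the sum of the records of stage $t$, plus $20\iota$. Since $m_{t+1}\ge(1+1/(2H))m_t$, there are $O(H\iota)$ stages. Hence
$$T_h\le(1+1/H)T_{h+1}+\sum_kb^k(x_h^k)+O(SAH\iota^2).$$

At the $i$-th visit to a row, its stored count is at least $i-H\ge i-\lambda$. The bonus is then at most $2\lambda/i$. So all bonuses together sum to $O(\lambda M\iota)=O(SAH^2\iota^2)$. Unrolling the recursion gives
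$$KU_1^K(s_1)\le T_1\lesssim SAH^2\iota^2.$$
The left side of (11) bounds both $u$ and $\langle b\rangle_\pi$. Before $\tau$ we have $1/n\le8b/\lambda$. This proves the bounds on $u$ and $\rho$.

*Replay.* Fix a row. Let $\mu$ be the sum, over the $K$ policies, of their expected numbers of visits to it. Let $N'$ be its replay count.

One episode contributes $v\in[0,H]$ visits. We have $e^{v/H}\le1+2v/H$ and $e^{-v/H}\le1-v/(2H)$. The resulting exponential supermartingales give
$$N\le2\mu+H\iota,\qquad N'\ge\mu/2-H\iota,$$
each with probability at least $1-e^{-\iota}$. If $N\ge\lambda\ge20H\iota$, then $N'\ge3N/16\ge\lceil N/8\rceil$.

The total failure probability is at most $(SAHK(K+1)+2M)e^{-\iota}\le\delta/2$. ∎

### E.2 Proof of Lemma 5

Condition on the first phase, which fixes every $n(x)$. Let $\ell_j=\ln(|\mathcal C_j||\mathcal C_{j-1}|)$. Since $\alpha_j/4\ge\varepsilon/(32H)$, Lemma 1 and (2) give
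$$\iota\big(1+\min\{S,\ell_j\}\big)\lesssim L_j.$$

*Case $\ell_j\ge S$.* Apply Lemma 2 to the indicator of each next state. For all rows and all $s'$,
$$|\widehat P_x(s')-P_x(s')|\lesssim\sqrt{P_x(s')\iota/n}+\iota/n.$$
Multiply by $|\Delta_{h+1}(s')-P\Delta(x)|$, sum over $s'$, and use Cauchy–Schwarz. This proves (6) for every function $\Delta$, with $S\iota\lesssim L_j$ in place of $L_j$.

*Case $\ell_j<S$.* There are $e^{O(L_j)}$ level-$j$ functions. Differences of true value functions are deterministic. In the inhomogeneous model, $\widehat V^r_{h+1}$ depends only on samples from steps after $h$. In both situations, Lemma 2 with $L$ a large multiple of $L_j$, followed by a union bound, proves (6).

It remains to treat functions involving $\widehat V$ in the stationary model. These have $j\ge j_0$, so $H\iota\le L_j$.

Fix a row $(s,a)$. For $v\in[-H,H]^H$, let $\widehat V^{r,v}$ result from backward induction in which the action value at $(h,s,a)$ is replaced by $v_h$. This function is independent of the samples of that row. By backward induction, it is $1$-Lipschitz in $v$. It equals $\widehat V^r$ when $v$ lists the actual empirical action values.

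Take a grid of mesh $\nu=\varepsilon/(KH)\le\varepsilon/n$ for $v$. It has $e^{O(H\iota)}=e^{O(L_j)}$ points. Apply Lemma 2 to all functions obtained by replacing each $\widehat V^r$ with a grid version. One of them lies within $2\nu$ of $\Delta$. Passing from it to $\Delta$ adds at most
$$O\big(\nu(1+\sqrt{L_j/n}+L_j/n)\big)=O(\varepsilon L_j/n).$$
Finally, the union bound over triples and levels is absorbed because $L_j\ge\iota$. ∎

### E.3 Proof of Lemma 6

If $j_0=0$, then $\Delta=0$. Otherwise the model is stationary, $L_{j_0}\le4H\Lambda$, and $\varepsilon\le H^{-2}$.

Let $\zeta=(\widehat P-P)\widehat V^r$. The Bellman equation shows that $\widehat V^r=V^{r+\zeta}$. Hence $|\Delta|\le V^{|\zeta|}$ pointwise. Since the reward $|\zeta|$ is nonnegative, every $\pi$ and $h$ satisfy
$$\mathbb E^\pi|\Delta_h(s_h)|\le V_1^{|\zeta|}(s_1)\le\max_{\pi'}\langle|\zeta|\rangle_{\pi'}+2H^2u.$$

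By (6) and the trivial bound $|\zeta|\le2H$, we have $|\zeta|\lesssim H\sqrt{H\Lambda/n}$. Cauchy–Schwarz and (7) then give
$$\mathbb E^\pi|\Delta_h(s_h)|\lesssim H^2\sqrt{\Lambda\rho}+H^2u\lesssim H\varepsilon\le1/H.$$
The first claim follows by taking $h=1$ and using (4) with $\|\Delta\|\le2H$.

For the second claim,
$$\langle\mathrm{Var}\,\Delta\rangle_\pi\le\sum_h\mathbb E^\pi\Delta_{h+1}(s_{h+1})^2\le2H\sum_h\mathbb E^\pi|\Delta_{h+1}(s_{h+1})|\lesssim H.$$
Applying (6), Cauchy–Schwarz and (7) once more gives
$$\langle|(\widehat P-P)\Delta|\rangle_\pi\lesssim\sqrt{H^2\Lambda\rho}+H^2\Lambda\rho\lesssim\theta\varepsilon.\qquad∎$$

## F Proof of the Lemma in Appendix C

We prove Lemma 7 by the counting argument of Alon et al. (1997).

Round the values of the $2^k$ shattering functions to the nearest multiple of $\beta/50$. This uses at most $103/\beta$ levels and changes each value by at most $\beta/100$. The resulting $2^k$ vectors are *separated*: any two differ by at least $\beta$ in some coordinate.

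A *label* is a triple $(i,v,v')$ consisting of a coordinate and two levels with $v'-v\ge\beta$. There are at most $T/4$ labels. A *box* is a set of labels with distinct coordinates. A family *contains* a box if every choice of one level per label is realized by a member of the family.

We claim that a separated family with at least $T^t$ members contains at least $2^t$ boxes. For $t=0$, take the empty box.

For $t\ge1$, form at least $T^t/4$ disjoint pairs of members. Each pair determines a label, given by a separating coordinate and the pair's two values there. At least $T^{t-1}$ pairs share one label $(i,v,v')$. They yield two separated subfamilies of size at least $T^{t-1}$, on which coordinate $i$ equals $v$ and $v'$ respectively.

By induction, these subfamilies contain sets of boxes $\mathcal B$ and $\mathcal B'$, each of size at least $2^{t-1}$. None of these boxes uses coordinate $i$. Each box in $\mathcal B\cap\mathcal B'$ can be extended by $(i,v,v')$. The whole family therefore contains at least $|\mathcal B\cup\mathcal B'|+|\mathcal B\cap\mathcal B'|\ge2^t$ boxes. This proves the claim.

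Apply the claim with $t=\lfloor k/\log_2T\rfloor$. At most $T^m$ boxes have $m$ or fewer labels. So a largest contained box has $m\ge t/\log_2T$ labels. Take $c_i$ and $y_i$ to be the midpoints and half-lengths of its pairs of levels. ∎

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*.
- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Barreto, A., Dabney, W., Munos, R., Hunt, J., Schaul, T., van Hasselt, H., and Silver, D. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Chen, Z. and Zhang, Z. (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.
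- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Li, G., Yan, Y., Chen, Y., and Fan, J. (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Ridel, O. and Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
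- Wang, Y. (2026). Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.
- Wu, J., Braverman, V., and Yang, L. F. (2021). Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.
- Zhang, S., Fernando, H. D., Liu, M., Murugesan, K., Lu, S., Chen, P.-Y., Chen, T., and Wang, M. (2024). SF-DQN: Provable knowledge transfer using successor feature for deep reinforcement learning. *ICML*.
- Zhang, X., Ma, Y., and Singla, A. (2020). Task-agnostic exploration in reinforcement learning. *NeurIPS*.
- Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
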